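# Stable Identifiability of Ternary Spikes and Cosines of Length $2^k$ beyond the Square-Root Bottleneck

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coherence conditions for ternary sparse signals in a pair of orthonormal bases of $\mathbb R^m$ allow only $O(\sqrt m)$ nonzero entries. We ask whether this limit is intrinsic for the matrix $[I,C]$, where $C$ is the discrete cosine basis, and show that it is not when $m$ is a power of two. First, for such $m$ we prove an uncertainty principle for integer vectors: at the cost of a logarithm, the Donoho–Stark inequality holds with the energy of the vector replaced by any smaller number $D\ge1$. Second, we deduce that for every noise level $\epsilon<1/2$, all ternary signals with at most $c(\epsilon)m/\ln m$ spikes and arbitrarily many cosines are determined exactly by their noisy measurements. The range of $\epsilon$ is optimal, and the sparsity is optimal up to the logarithm. For noise up to order $\sqrt{m/(s_1\ln m)}$, where $s_1\le cm/\ln m$ bounds the number of spikes, the error is $O(\epsilon)$. Third, we show that identifiability fails at sparsity $O(\sqrt m)$ if the cosine coefficients are real, or if $m$ is four times an odd square. The results concern identifiability, and no polynomial-time decoder is claimed.

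**AMS subject classifications:** 94A12, 11R18

**Key words:** Ternary sparse signal, piecewise sparsity, uncertainty principle, discrete cosine transform, square-root bottleneck.

## 1. Introduction

A basic task in sparse recovery is to separate two components, each of which is sparse in its own orthonormal basis [5, 6, 8]. The measurements take the form
$$
\boldsymbol b=A\boldsymbol x+\boldsymbol v=\boldsymbol x_1+U\boldsymbol x_2+\boldsymbol v,\qquad A=[I,U],\tag{1.1}
$$
where $U\in\mathbb R^{m\times m}$ is orthogonal, the piece $\boldsymbol x_i$ has at most $s_i$ nonzero entries, and $\|\boldsymbol v\|_2\le\epsilon$.

Guarantees valid for all supports are usually expressed through the mutual coherence $\mu=\max_{j,l}|U_{jl}|$. Since $\mu\ge1/\sqrt m$, they require $s_1s_2=O(m)$ [6, 8, 18]. This restriction is known as the square-root bottleneck. For the Fourier matrix it can be passed on random supports [3], and in prime dimension if only noiseless uniqueness is required [19]. However, Bandeira, Lewis and Mixon [1] showed that uniformly stable $\ell_1$ recovery from spikes and sines is limited to sparsity $O(\sqrt m)$ in every dimension. They avoid the bottleneck by drawing $U$ at random.

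A finite alphabet is another kind of prior information [13, 20]. Liu and Li [16] studied ternary signals, whose entries lie in $\{0,1,-1\}$. They introduced ternary matching pursuit (TMP), its generalized version (TGOMP), and a piecewise version. For (1.1), their piecewise condition [16, Theorem 3.6 and Corollary 3.7] reads
$$
2\mu\max\{s_1,s_2\}<1-2\epsilon.\tag{1.2}
$$
They also gave a simplex-type matrix on which ternary signals cease to be identifiable at the same coherence as real signals [16, Theorem 3.2]. Their experiments use much more familiar matrices, including the identity paired with the Hadamard matrix $H$ or with the discrete cosine transform (DCT), at $m=256$. This suggests the following question.

*For these particular matrices, and at a fixed noise level, does the ternary alphabet move the limit of identifiability beyond $\sqrt m$?*

Earlier work on integer signals does not decide this. Iosevich and Mayeli [12] recover binary signals with missing frequencies by rounding. For an arbitrary missing set they need a product condition of square-root type, and they go further under restriction estimates on that set. Levinson and Viviano [14, 15] study uniqueness of integer signals from few Fourier samples and the precision needed by lattice methods. Fukshansky, Needell and Sudakov [9] obtain noise tolerance for sparse integer vectors with matrices designed for the purpose.

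For $[I,H]$ with $m=4^k$ the answer is no, because of the classical Dirac comb. We show that for the cosine basis $C$ with $m=2^k$ the answer is yes, although this pair has the larger coherence. As a condition for identifiability, (1.2) can be replaced by
$$
\frac{16s_1\big(1+2\ln(4s_2)\big)}{m}<1-4\epsilon^2.\tag{1.3}
$$
Thus the product $s_1s_2$ of the classical theory becomes $s_1\ln s_2$. The cosine coefficients are determined exactly even when the spikes have arbitrary real amplitudes. To our knowledge, no earlier guarantee for spikes and cosines passes the bottleneck for all supports and signs at a constant noise level.

The main tool is a new uncertainty principle, Theorem 3.1. Its starting point is classical: a nonzero algebraic integer has norm at least one in absolute value. This fact underlies the rotated constellations used for fading channels [2, 10] and the bound in [9, Lemma 4.1]. It accounts for a single unit of energy outside a small set of coordinates. We combine it with a weighted induction over even and odd frequencies. The induction gives an asymptotically sharp constant, and it applies to all energies up to a limit that is optimal within a logarithm.

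Section 2 fixes the notation and recalls three tools. Section 3 proves the uncertainty principle and the recovery guarantees. Section 4 examines their sharpness, and Section 5 lists what remains open.

## 2. Notations and preliminaries

Let $\Omega=\{0,\dots,m-1\}$. For $T\subseteq\Omega$, we write $T^c=\Omega\setminus T$, and $\boldsymbol y_T$ is the vector that agrees with $\boldsymbol y$ on $T$ and vanishes elsewhere. The number of nonzero entries of $\boldsymbol y$ is $\|\boldsymbol y\|_0$. The orthogonal matrix $C$ is given by
$$
C_{jl}=\sqrt{\frac2m}\,c_l\cos(l\theta_j),\qquad \theta_j=\frac{(2j+1)\pi}{2m},\qquad j,l\in\Omega,
$$
where $c_0=1/\sqrt2$ and $c_l=1$ for $l\ge1$. Its columns form the standard (type II) DCT basis. From now on $A=[I,C]$. Since $C[I,C^{\mathrm T}]=[C,I]$, our results also apply to $[I,C^{\mathrm T}]$ after the two pieces are exchanged.

**Definition 2.1.** *For $1\le s_1,s_2\le m$, let*
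$$
\mathcal M(s_1,s_2)=\big\{(\boldsymbol x_1,\boldsymbol x_2)\in\mathbb R^m\times\{0,\pm1\}^m:\ \|\boldsymbol x_1\|_0\le s_1,\ \|\boldsymbol x_2\|_0\le s_2\big\},
$$
*and let $\mathcal T(s_1,s_2)$ be the subset on which $\boldsymbol x_1$ is also ternary. A vector $\hat{\boldsymbol x}$ is consistent with $\boldsymbol b$ if $\|\boldsymbol b-A\hat{\boldsymbol x}\|_2\le\epsilon$.*

The true signal is always consistent. It is therefore identifiable within a class if no other member of the class is consistent.

**Lemma 2.1** (cf. [6])**.** *The submatrix of $C$ with rows in $T$ and columns in $\Gamma$ has spectral norm at most $\sqrt{2|T||\Gamma|/m}$. Consequently, every $\boldsymbol g\in\mathbb R^m$ satisfies*
$$
\|(C\boldsymbol g)_{T^c}\|_2^2\ge\|\boldsymbol g\|_2^2\left(1-\frac{2|T|\,\|\boldsymbol g\|_0}{m}\right).\tag{2.1}
$$

Indeed, the spectral norm is bounded by the Frobenius norm, and $|C_{jl}|^2\le2/m$.

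For $n\in\{1,2,4,8,\dots\}$, let $Z_n=\{z\in\mathbb C:z^n=-1\}$, and let $\mathbb E_n$ denote the average over $Z_n$. For a polynomial $P$ of degree less than $n$, we write $\|P\|_1$ and $\|P\|_2$ for the norms of its coefficient vector. Then
$$
\mathbb E_n|P|^2=\|P\|_2^2,\qquad \max_{Z_n}|P|\le\|P\|_1.\tag{2.2}
$$

**Definition 2.2.** *A weight on $Z_n$ is a function $w:Z_n\to[0,1]$. Its defect is $\mathbb E_n(1-w)$.*

The next lemma is a weighted form of the norm argument in [2, 9, 10].

**Lemma 2.2.** *Let $P\ne0$ have integer coefficients, degree less than $n$, and $\|P\|_1\le B$. If $w$ is a weight on $Z_n$ with defect $\kappa$, then*
$$
\mathbb E_n\big[w|P|^2\big]\ge1-\kappa(1+2\ln B).
$$

*Proof.* As $n$ is a power of two, $z^n+1$ is irreducible over $\mathbb Q$. Hence the resultant $\prod_{z\in Z_n}P(z)$ is a nonzero integer. Using $\ln y\le y-1$ and (2.2), we get
$$
0\le\mathbb E_n\big[w\ln|P|^2\big]+\mathbb E_n\big[(1-w)\ln|P|^2\big]\le\mathbb E_n\big[w|P|^2\big]-(1-\kappa)+2\kappa\ln B.\qquad\square
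$$

**Lemma 2.3** (Minkowski's linear forms theorem)**.** *For every invertible $\Phi\in\mathbb R^{r\times r}$ there is a nonzero $\boldsymbol q\in\mathbb Z^r$ with $\|\Phi\boldsymbol q\|_\infty\le|\det\Phi|^{1/r}$.*

## 3. Theoretical analysis of ternary spikes and cosines

We first prove the uncertainty principle. We then derive exact recovery for small noise and an error bound for larger noise.

### 3.1. An uncertainty principle for integer vectors

Inequality (2.1) gives no information once $\|\boldsymbol g\|_0\ge m/(2|T|)$. For real vectors of that order of sparsity, the energy outside $T$ can indeed drop to zero. The following theorem excludes such a drop for integer vectors.

**Theorem 3.1.** *Let $m$ be a power of two, let $\boldsymbol g\in\mathbb Z^m$ be nonzero, and let $T\subseteq\Omega$. Then, for every real $D$ with $1\le D\le\|\boldsymbol g\|_2^2$,*
$$
\|(C\boldsymbol g)_{T^c}\|_2^2\ \ge\ D\left(1-\frac{8|T|D}{m}\Big(1+2\ln\big(2\|\boldsymbol g\|_1\big)\Big)\right).\tag{3.1}
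$$

We deduce (3.1) from an inequality for polynomials. The factor $c_0$ forces us to allow one non-integer coefficient.

**Definition 3.1.** *A nonzero real polynomial is admissible if all its nonzero coefficients have absolute value at least $1$, and at most one coefficient is not an integer.*

An admissible polynomial satisfies
$$
1\le\|P\|_1\le\|P\|_2^2.\tag{3.2}
$$
For $n\ge2$ and $\deg P<n$, write
$$
P(z)=P_0(z^2)+zP_1(z^2),\qquad \deg P_0,\ \deg P_1<n/2.
$$
This is the splitting of the fast Fourier transform [4], which was applied to cyclotomic lattices in [7]. If $P$ is admissible, then each of $P_0,P_1$ is zero or admissible, and $\|P_0\|_2^2+\|P_1\|_2^2=\|P\|_2^2$.

**Lemma 3.1.** *Let $n\ge2$, and let $w$ be a weight on $Z_n$ with defect $\kappa$. There are weights $w_\tau$ on $Z_{n/2}$, $0\le\tau\le1$, with defect at most $(1+\tau)\kappa$, such that the following hold when $(R,S)$ is $(P_0,P_1)$ or $(P_1,P_0)$.*

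1. *If $S=0$, then $\mathbb E_n[w|P|^2]=\mathbb E_{n/2}[w_0|R|^2]$.*
2. *$\mathbb E_n[w|P|^2]\ge\mathbb E_{n/2}[w_1|R|^2]+\mathbb E_{n/2}[w_1|S|^2]$.*
3. *For $0<\tau\le1$,*
$$
\mathbb E_n\big[w|P|^2\big]\ge\mathbb E_{n/2}\big[w_\tau|R|^2\big]+\|S\|_2^2-\Big(1+\frac1\tau\Big)\kappa\|S\|_1^2.
$$

*Proof.* The map $z\mapsto y=z^2$ sends $Z_n$ onto $Z_{n/2}$, with fibres $\{z,-z\}$. Define
$$
\bar w(y)=\frac{w(z)+w(-z)}2,\qquad u(y)=\frac{|w(z)-w(-z)|}2,\qquad w_\tau=\bar w-\tau u.
$$
Since $0\le w\le1$, we have $u\le\min\{\bar w,1-\bar w\}$. Also $\mathbb E_{n/2}(1-\bar w)=\kappa$. Hence $w_\tau$ is a weight with defect at most $(1+\tau)\kappa$.

The average of $w|P|^2$ over the fibre of $y$ equals
$$
\bar w(y)\big(|P_0(y)|^2+|P_1(y)|^2\big)+\big(w(z)-w(-z)\big)\operatorname{Re}\big(\overline{P_0(y)}\,zP_1(y)\big).\tag{3.3}
$$
This gives (1). For $\tau>0$, the last term of (3.3) is at least
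$$
-2u|R||S|\ge-\tau u|R|^2-\frac u\tau|S|^2 .
$$
So (3.3) is at least $w_\tau|R|^2+(\bar w-u/\tau)|S|^2$, and the choice $\tau=1$ gives (2).

Finally, $\bar w-u/\tau\ge1-(1+1/\tau)(1-\bar w)$. By (2.2),
$$
\mathbb E_{n/2}\Big[\Big(\bar w-\frac u\tau\Big)|S|^2\Big]\ge\|S\|_2^2-\Big(1+\frac1\tau\Big)\kappa\|S\|_1^2,
$$
which gives (3). $\square$

In the next two lemmas, $B\ge1$ is fixed and $L=1+2\ln B$.

**Lemma 3.2.** *Let $P$ be admissible, with $\deg P<n$ and $\|P\|_1\le B$. If $w$ is a weight on $Z_n$ with defect $\kappa$, then $\mathbb E_n[w|P|^2]\ge1-2L\kappa$.*

*Proof.* We use induction over $n=1,2,4,\dots$. For $n=1$, the polynomial is a constant of absolute value at least $1$, so the left side is at least $1-\kappa$.

Let $n\ge2$. If $P_0$ or $P_1$ is zero, apply Lemma 3.1(1) and the induction hypothesis. Otherwise both are nonzero, and at least one has integer coefficients. Keep only that term in Lemma 3.1(2), and apply Lemma 2.2 with the weight $w_1$, whose defect is at most $2\kappa$. $\square$

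The next lemma is the main step. When both halves of $P$ are large, we split evenly and let the defect double. When one half is small, we collect its energy directly and enlarge the defect only in proportion to that energy.

**Lemma 3.3.** *Under the assumptions of Lemma 3.2, every real $t$ with $1/2\le t\le\|P\|_2^2$ satisfies*
$$
\mathbb E_n\big[w|P|^2\big]\ge t\,(1-4L\kappa t).\tag{3.4}
$$

*Proof.* Put $\lambda=4L\kappa$, so that $\lambda\ge\kappa$. If $1/2\le t\le1$, then $\lambda t\ge2L\kappa$, and Lemma 3.2 gives
$$
t(1-\lambda t)\le\max\{0,1-2L\kappa\}\le\mathbb E_n\big[w|P|^2\big].
$$
Thus (3.4) holds in this range for every $n$.

We now use induction over $n$, for all $P$, $w$ and $t$ at once, and we may assume $t>1$. For $n=1$, the left side of (3.4) equals $(1-\kappa)\|P\|_2^2\ge(1-\kappa)t\ge t(1-\lambda t)$.

Let $n\ge2$. Name the two halves $R$ and $S$ so that $a:=\|S\|_2^2\le\|R\|_2^2$. Then $R$ is admissible, $S$ is zero or admissible, and both have $\ell_1$ norm at most $B$.

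*Case 1: $a=0$.* Here $\|R\|_2=\|P\|_2$. Inequality (3.4) follows from Lemma 3.1(1) and the induction hypothesis.

*Case 2: $a\ge t/2$.* The induction hypothesis applies to both $R$ and $S$, with parameter $t/2>1/2$ and weight $w_1$. By Lemma 3.1(2),
$$
\mathbb E_n\big[w|P|^2\big]\ge2\cdot\frac t2\Big(1-2\lambda\cdot\frac t2\Big)=t(1-\lambda t).
$$

*Case 3: $0<a<t/2$.* Choose $\tau=a/(t-a)\in(0,1)$, so that
$$
1+\tau=\frac t{t-a},\qquad 1+\frac1\tau=\frac ta .
$$
We have $1/2<t-a\le\|P\|_2^2-a=\|R\|_2^2$. The induction hypothesis for $R$, with parameter $t-a$ and weight $w_\tau$, gives
$$
\mathbb E_{n/2}\big[w_\tau|R|^2\big]\ge(t-a)\big(1-\lambda(1+\tau)(t-a)\big)=(t-a)(1-\lambda t).\tag{3.5}
$$
By (3.2), $\|S\|_1\le a$. Therefore
$$
\|S\|_2^2-\Big(1+\frac1\tau\Big)\kappa\|S\|_1^2\ge a(1-\kappa t)\ge a(1-\lambda t).\tag{3.6}
$$
Adding (3.5) and (3.6) and using Lemma 3.1(3), we obtain (3.4). $\square$

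*Proof of Theorem 3.1.* Take $n=2m$, so that $Z_n=\{e^{\pm\mathrm i\theta_j}:j\in\Omega\}$. Define
$$
P(z)=\sqrt2\,g_0+\sum_{l=1}^{m-1}g_l\big(z^l-z^{2m-l}\big).\tag{3.7}
$$
This polynomial is admissible, with $\|P\|_2^2=2\|\boldsymbol g\|_2^2$ and $\|P\|_1\le2\|\boldsymbol g\|_1$. On $Z_n$ we have $-z^{2m-l}=z^{-l}$, so
$$
P\big(e^{\pm\mathrm i\theta_j}\big)=\sqrt2\,g_0+2\sum_{l=1}^{m-1}g_l\cos(l\theta_j)=\sqrt{2m}\,(C\boldsymbol g)_j .
$$
Let $w(e^{\pm\mathrm i\theta_j})$ be $0$ for $j\in T$ and $1$ otherwise. Its defect is $|T|/m$, and $\mathbb E_n[w|P|^2]=2\|(C\boldsymbol g)_{T^c}\|_2^2$. Lemma 3.3 with $B=2\|\boldsymbol g\|_1$ and $t=2D$ gives (3.1). $\square$

### 3.2. Sufficient condition for exact recovery

Define
$$
\eta=\eta(s_1,s_2)=\frac{16s_1\big(1+2\ln(4s_2)\big)}m .
$$
Let $m$ be a power of two, and let $\boldsymbol h=(\boldsymbol f,\boldsymbol g)$ be the difference of two members of $\mathcal M(s_1,s_2)$. Then $T=\operatorname{supp}(\boldsymbol f)$ has at most $2s_1$ elements, $\boldsymbol g$ is an integer vector with $\|\boldsymbol g\|_1\le2s_2$, and $A\boldsymbol h$ agrees with $C\boldsymbol g$ on $T^c$. Theorem 3.1 therefore gives
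$$
\|A\boldsymbol h\|_2^2\ge D(1-\eta D)\qquad\text{whenever } 1\le D\le\|\boldsymbol g\|_2^2.\tag{3.8}
$$

**Theorem 3.2.** *Let $m$ be a power of two, $\boldsymbol x\in\mathcal M(s_1,s_2)$, and $\boldsymbol b=A\boldsymbol x+\boldsymbol v$ with $\|\boldsymbol v\|_2\le\epsilon$. Suppose that*
$$
\eta(s_1,s_2)<1-4\epsilon^2.\tag{3.9}
$$
*Then every consistent $\hat{\boldsymbol x}\in\mathcal M(s_1,s_2)$ satisfies $\hat{\boldsymbol x}_2=\boldsymbol x_2$ and $\|\hat{\boldsymbol x}_1-\boldsymbol x_1\|_2\le2\epsilon$. If $\boldsymbol x\in\mathcal T(s_1,s_2)$, then $\boldsymbol x$ is the only consistent member of $\mathcal T(s_1,s_2)$.*

*Proof.* Let $\boldsymbol h=\boldsymbol x-\hat{\boldsymbol x}=(\boldsymbol f,\boldsymbol g)$. Both signals are consistent, so $\|A\boldsymbol h\|_2\le2\epsilon$. If $\boldsymbol g\ne\boldsymbol0$, then (3.8) with $D=1$ gives $4\epsilon^2\ge1-\eta$, contrary to (3.9). Thus $\boldsymbol g=\boldsymbol0$ and $\|\boldsymbol f\|_2\le2\epsilon<1$. If both signals are ternary, then $\boldsymbol f$ is an integer vector and must vanish. $\square$

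**Remark 3.1.** For $\epsilon<1/2$, condition (3.9) holds for every $s_2\le m$ as soon as
$$
s_1<\frac{(1-4\epsilon^2)\,m}{16\big(1+2\ln(4m)\big)}.
$$
Since $s_1\le m$ in any case, this is optimal up to a factor $O(\ln m)$ for fixed $\epsilon$. The range of $\epsilon$ cannot be enlarged. For $\epsilon\ge1/2$, half of a column of $A$ is consistent with both the zero signal and a $1$-sparse ternary signal.

When both pieces are ternary, it suffices that either one of them is sparse.

**Corollary 3.1.** *Let $m$ be a power of two and $s_0=\min\{s_1,s_2\}$. Suppose that*
$$
\frac{72s_0\big(1+2\ln(18s_0)\big)}m<1-4\epsilon^2 .
$$
*Then no $\boldsymbol b$ is consistent with two different members of $\mathcal T(s_1,s_2)$.*

*Proof.* Let $(\boldsymbol f,\boldsymbol g)\ne\boldsymbol0$ be the difference of two consistent members. Then $\|\boldsymbol f+C\boldsymbol g\|_2\le2\epsilon<1$. Hence $\boldsymbol g\ne\boldsymbol0$, and the norms $\|\boldsymbol f\|_2$ and $\|\boldsymbol g\|_2$ differ by less than $1$. One of them is at most $2\sqrt{s_0}$, so both are at most $3\sqrt{s_0}$. By integrality, $\|\boldsymbol f\|_0\le9s_0$ and $\|\boldsymbol g\|_1\le9s_0$. Theorem 3.1 with $T=\operatorname{supp}(\boldsymbol f)$ and $D=1$ now contradicts the hypothesis. $\square$

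The TGOMP algorithm of [16] sets $M$ new entries of its iterate to $\pm1$ in each of at most $s$ iterations, and TMP does so with $M=1$. Both stop early if the residual has norm at most $\epsilon$. Their iterates lie in $\mathcal T(Ms,Ms)$, so Theorem 3.2 turns this test into a certificate.

**Corollary 3.2.** *Let $m$ be a power of two, let $\boldsymbol x$ be an $s$-sparse ternary signal, and let $\|\boldsymbol v\|_2\le\epsilon$. Suppose that $Ms\le m$ and $\eta(Ms,Ms)<1-4\epsilon^2$. Then any iterate of TMP or TGOMP on $[I,C]$ whose residual has norm at most $\epsilon$ equals $\boldsymbol x$.*

**Remark 3.2.** The corollary does not say that such an iterate is reached. Let $\boldsymbol x_1=\boldsymbol v=\boldsymbol0$, and let $\boldsymbol x_2$ be the indicator of $\{1,\dots,s\}$ with $\sqrt m<s\le m/2$. Each cosine has correlation $0$ or $1$ with $\boldsymbol b$, while $b_0\ge s/\sqrt m>1$. So the first choice of TMP is a wrong spike.

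**Remark 3.3.** Noise is what makes the question nontrivial. For $m=2^k\ge32$, the matrix $A$ is injective on all of $\{0,\pm1\}^{2m}$, by an irreducibility argument of the kind used in [14].

To see this, let a difference $(\boldsymbol f,\boldsymbol g)$ of two ternary signals satisfy $\boldsymbol f+C\boldsymbol g=\boldsymbol0$, and put $z=e^{\mathrm i\theta_0}$. The polynomial (3.7) satisfies $P(z)=-\sqrt{2m}f_0\in\mathbb Z[\sqrt2]$. We have $\sqrt2=z^{m/2}-z^{3m/2}$, and $1,z,\dots,z^{2m-1}$ are linearly independent over $\mathbb Q$. Hence $g_l=0$ for $l\notin\{0,m/2\}$. It follows that $\|\boldsymbol f\|_\infty\le4/\sqrt m<1$, so $\boldsymbol f=\boldsymbol g=\boldsymbol0$.

### 3.3. Sufficient condition for stable recovery under larger noise

The full range of $D$ in Theorem 3.1 yields a lower bound of restricted isometry type, truncated at a distance that depends on $\eta$. It holds at sparsities where $A$ has real null vectors (Theorem 4.1), so it cannot come from the usual restricted isometry property.

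**Theorem 3.3.** *Let $m$ be a power of two, $0<\delta<1$, and $\eta=\eta(s_1,s_2)\le\delta^2$. Then all $\boldsymbol x,\boldsymbol x'\in\mathcal M(s_1,s_2)$ satisfy*
$$
\|A(\boldsymbol x-\boldsymbol x')\|_2^2\ge(1-\delta)\min\left\{\|\boldsymbol x-\boldsymbol x'\|_2^2,\ \frac{\delta^2}\eta\right\}.\tag{3.10}
$$

*Proof.* Let $\boldsymbol h=\boldsymbol x-\boldsymbol x'=(\boldsymbol f,\boldsymbol g)$ and $D=\delta^2/\eta\ge1$. If $\|\boldsymbol g\|_2^2\ge D$, then (3.8) gives $\|A\boldsymbol h\|_2^2\ge(1-\delta^2)D\ge(1-\delta)D$.

Otherwise $\|\boldsymbol g\|_0\le\|\boldsymbol g\|_2^2<D$. By Lemma 2.1, the submatrix of $C$ with rows in $\operatorname{supp}(\boldsymbol f)$ and columns in $\operatorname{supp}(\boldsymbol g)$ has norm at most $\sqrt{4s_1D/m}\le\sqrt{\eta D}=\delta$. Hence
$$
\|A\boldsymbol h\|_2^2\ge\|\boldsymbol f\|_2^2+\|\boldsymbol g\|_2^2-2\delta\|\boldsymbol f\|_2\|\boldsymbol g\|_2\ge(1-\delta)\|\boldsymbol h\|_2^2.\qquad\square
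$$

**Corollary 3.3.** *Under the assumptions of Theorem 3.3, let $\boldsymbol b=A\boldsymbol x+\boldsymbol v$ with $\|\boldsymbol v\|_2\le\epsilon$ and $4\epsilon^2<(1-\delta)\delta^2/\eta$. Then every consistent $\hat{\boldsymbol x}\in\mathcal M(s_1,s_2)$ satisfies*
$$
\|\hat{\boldsymbol x}-\boldsymbol x\|_2\le\frac{2\epsilon}{\sqrt{1-\delta}}.
$$
*In particular, if both signals are ternary, they differ in at most $4\epsilon^2/(1-\delta)$ entries.*

*Proof.* For $\boldsymbol x'=\hat{\boldsymbol x}$, the left side of (3.10) is at most $4\epsilon^2$. By the hypothesis on $\epsilon$, the minimum in (3.10) must be its first term. $\square$

**Remark 3.4.** In [16] the numbers of nonzero entries are known exactly. Two different ternary signals with equally many nonzero entries are at distance at least $\sqrt2$. For $\eta<1/2$, Theorem 3.3 with $\delta=\sqrt{2\eta}$ then gives exact recovery whenever $2\epsilon^2<1-\sqrt{2\eta}$. Moving one spike shows that the limiting noise level $1/\sqrt2$ is optimal in that setting.

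## 4. Sharpness and examples

### 4.1. The role of the basis, the alphabet and the length

Theorem 3.2 uses the cosine basis, the integrality of the second piece, and the fact that $m$ is a power of two. The next result shows that none of these can simply be dropped. Part (1) is the classical Dirac comb [5, 6], and parts (2) and (3) adapt it to cosines.

**Theorem 4.1.** *In each of the following cases there are two different signals, with $s_1$ and $s_2$ nonzero entries in their two pieces, that have the same noiseless measurements.*

1. *The matrix is $[I,H]$, where $H$ is the normalized Sylvester–Hadamard matrix of order $m=4^k\ge4$. Both pieces are ternary, and $s_1=s_2=\sqrt m/2$.*
2. *The matrix is $[I,C]$ with $m=4s_1s_2$ a power of two. The first piece is ternary and the second is real.*
3. *The matrix is $[I,C]$ with $m=4d^2$ and $d$ odd. Both pieces are ternary, $s_1=\sqrt m$ and $s_2=\sqrt m/2$.*

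Appendix A contains the constructions. Part (3) applies, for example, to $m=196$ and $m=324$. At $m=256$, by contrast, no two ternary signals have the same image under $[I,C]$ (Remark 3.3).

### 4.2. Sharpness of the uncertainty principle

Write $L=1+2\ln(2\|\boldsymbol g\|_1)$. The right side of (3.1) is largest at $D=m/(16|T|L)$. When this value of $D$ is allowed, the resulting lower bound is $m/(32|T|L)$.

**Theorem 4.2.**

1. *Let $1\le s_1,s_2<m$, let $T=\{0,\dots,s_1-1\}$, and let $\boldsymbol g$ be the indicator of $\{1,\dots,s_2\}$. Then $\|(C\boldsymbol g)_{T^c}\|_2^2\le2m/|T|$.*
2. *For every sufficiently large $m$ there are a nonzero $\boldsymbol g\in\mathbb Z^m$ and a set $T\subseteq\Omega$ such that*
$$
\|\boldsymbol g\|_1\le\sqrt m,\qquad|T|\le\frac{41\,m\ln\ln m}{\ln m},\qquad\|(C\boldsymbol g)_{T^c}\|_2\le\frac1{\ln m}.
$$

The proof is in Appendix B.

Part (1) shows that the bound $m/(32|T|L)$ is optimal within a factor $64L$. It also shows that $\boldsymbol0$ and $(-(C\boldsymbol g)_T,\boldsymbol g)$, which differ in $s_2$ cosine coefficients, are consistent with a common observation when $\epsilon^2\ge m/(2s_1)$. Hence, for fixed $\delta$, the noise range of Corollary 3.3 on $\mathcal M(s_1,s_2)$ cannot in general be enlarged by more than a factor $O(\sqrt{\ln(4s_2)})$.

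Part (2), compared with the case $D=1$ of (3.1), shows that $L$ cannot be replaced by $o(L/\ln L)$ in Theorem 3.1. The vector in part (2) is only known to be an integer vector. We do not claim that a logarithm is needed for ternary signals.

**Example 4.1.** Let $s_1=s_2=s$ and $\epsilon=0.1$. For $[I,C]$ with $m=2^{20}$, condition (1.2) allows $s\le289$, and real signals are no longer identifiable at $s=512$. Condition (3.9) holds for $s=3100$. The gain is asymptotic: at $m=256$, our constants allow only $s\le2$, whereas (1.2) allows $s\le4$.

## 5. Conclusion

For spikes and cosines of length $m=2^k$, the ternary alphabet raises the limit of identifiability from order $\sqrt m$ to at least order $m/\ln m$, at every fixed noise level below $1/2$. Coherence does not detect this effect, which disappears for the Hadamard basis of order $4^k$ and for the cosine basis of order $4d^2$ with $d$ odd.

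Two questions remain open. One is whether the logarithm can be removed for ternary signals. The other is whether a consistent signal can be found in polynomial time throughout the range (3.9).

## Appendix A Proof of Theorem 4.1

*Proof.* Suppose that $\boldsymbol f=U\boldsymbol g\ne\boldsymbol0$, where $\boldsymbol f=\boldsymbol f'+\boldsymbol f''$ and $\boldsymbol g=\boldsymbol g'+\boldsymbol g''$. Then $(-\boldsymbol f',\boldsymbol g')$ and $(\boldsymbol f'',-\boldsymbol g'')$ are different and have the same image under $[I,U]$. In each case we obtain $\boldsymbol f',\boldsymbol f''$ by dividing the support of $\boldsymbol f$ into two equal parts.

(1) Index $H$ by $\mathbb F_2^{2k}$, so that $H_{pq}=(-1)^{p\cdot q}/\sqrt m$. Let $\boldsymbol g$ be the indicator of a $k$-dimensional subspace $W$. Then $H\boldsymbol g$ is the indicator of $W^\perp$. Both sets have $\sqrt m$ elements, and we also divide the support of $\boldsymbol g$ into two equal parts.

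(2) Put $K=2s_1$ and $J=2s_2$, so that $m=KJ$. Let $\phi_j=K\theta_j=(2j+1)\pi/(2J)$. Define $g_{Kl}=c_l\cos(l\phi_0)$ for $0\le l<J$, and let the other entries of $\boldsymbol g$ be zero. Then $\|\boldsymbol g\|_0=J$ and
$$
(C\boldsymbol g)_j=\sqrt{\frac2m}\sum_{l=0}^{J-1}c_l^2\cos(l\phi_0)\cos(l\phi_j).
$$
The sum depends on $j$ only through $\cos\phi_j$. As $j$ runs over $\Omega$, this cosine takes each of the values $\cos\phi_0,\dots,\cos\phi_{J-1}$ exactly $K$ times. The rows of the cosine matrix of order $J$ are orthonormal, so the sum equals $J/2$ if $\cos\phi_j=\cos\phi_0$, and $0$ otherwise.

After rescaling $\boldsymbol g$, the vector $C\boldsymbol g$ is the indicator of a set of $K$ elements. We divide the support of $\boldsymbol g$ into two equal parts.

(3) Define
$$
g_{2d(2r+1)}=2\sqrt2\cos\frac{(2r+1)\pi}4\in\{2,-2\},\qquad0\le r<d,
$$
and let the other entries be zero. Put $\psi_j=2d\theta_j=(2j+1)\pi/(4d)$ and
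$$
F(\psi)=\sum_{r=0}^{d-1}\cos\big((2r+1)\psi\big).
$$
Then $F(\psi)=\pm d$ for $\psi\in\pi\mathbb Z$, and $F(\psi)=\sin(2d\psi)/(2\sin\psi)$ otherwise. Since $\sqrt m=2d$, the product formula for cosines gives
$$
(C\boldsymbol g)_j=\frac1d\Big(F\big(\psi_j-\tfrac\pi4\big)+F\big(\psi_j+\tfrac\pi4\big)\Big).
$$
As $d$ is odd, both arguments are integer multiples of $\pi/(2d)$. Each term therefore vanishes unless its argument lies in $\pi\mathbb Z$. The two arguments differ by $\pi/2$, so at most one term is nonzero.

Thus $C\boldsymbol g$ is ternary, and it has $\|C\boldsymbol g\|_2^2=\|\boldsymbol g\|_2^2=4d$ nonzero entries. We take $\boldsymbol g'=\boldsymbol g''=\boldsymbol g/2$, which is ternary with $d$ nonzero entries. $\square$

## Appendix B Proof of Theorem 4.2

*Proof.* (1) Summing a geometric series gives
$$
\Big|\sum_{l=1}^{s_2}\cos(l\theta_j)\Big|\le\frac1{\sin(\theta_j/2)}\le\frac{2m}{2j+1}.
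$$
Therefore
$$
\|(C\boldsymbol g)_{T^c}\|_2^2\le\sum_{j\ge s_1}\frac{8m}{(2j+1)^2}\le\sum_{j\ge s_1}\frac{2m}{j(j+1)}=\frac{2m}{s_1}.
$$

(2) We follow Hilbert's construction of integer polynomials that are small on an interval of length less than $4$ [11]. A related use of Minkowski's theorem, for the instability of unlimited sampling, appears in [17].

Set
$$
\alpha=\frac{128\ln\ln m}{\ln m},\qquad d=\Big\lceil\frac{\ln m}{4\alpha}\Big\rceil,\qquad\rho=\cos^2\frac\alpha2 .
$$
For large $m$ we have $0<\alpha\le1$, $\rho\le e^{-\alpha^2/4}$ and $2d+1<m$. Moreover, $d=o(\ln^2m)$.

The map $\xi(y)=(y+2)/(2\rho)-1$ sends $[-2,2\cos\alpha]$ onto $[-1,1]$, and
$$
\xi(2)=1+2\tan^2(\alpha/2)\le1+2\alpha^2\le\cosh(2\alpha).
$$
Let $V_i$ be the Chebyshev polynomial defined by $V_i(\cos\phi)=\cos(i\phi)$. Expand a polynomial of degree at most $d$ as
$$
Q(y)=\sum_{i=0}^dq_iy^i=\sum_{i=0}^d\beta_iV_i\big(\xi(y)\big).
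$$
For $i\ge1$, the leading coefficient of $V_i(\xi(y))$ is $\rho^{-i}/2$. Hence the linear map $\boldsymbol q\mapsto\boldsymbol\beta$ is triangular, with determinant $2^d\rho^{d(d+1)/2}$. By Lemma 2.3, some $Q\ne0$ with integer coefficients has $|\beta_i|\le2\rho^{d/2}$ for all $i$.

Put $\gamma=2(d+1)\rho^{d/2}$. Then
$$
|Q|\le\gamma\ \text{ on }[-2,2\cos\alpha],\qquad|Q|\le\gamma e^{2\alpha d}\le e^2\gamma\sqrt m\ \text{ on }[-2,2].\tag{B.1}
$$
Since $\alpha^2d/8\ge4\ln\ln m$, we have $\gamma\le2(d+1)(\ln m)^{-4}=o\big((\ln m)^{-2}\big)$.

The function $G(\theta)=2\cos((d+1)\theta)\,Q(2\cos\theta)$ is a nonzero symmetric Laurent polynomial in $e^{\mathrm i\theta}$, with integer coefficients and no constant term. Thus
$$
G(\theta)=2\sum_{l=1}^{2d+1}g_l\cos(l\theta)
$$
for a nonzero $\boldsymbol g\in\mathbb Z^m$ supported in $\{1,\dots,2d+1\}$, and $(C\boldsymbol g)_j=G(\theta_j)/\sqrt{2m}$. Each $|g_l|$ is at most $\max|G|$, so (B.1) gives
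$$
\|\boldsymbol g\|_1\le2e^2(2d+1)\gamma\sqrt m=o(\sqrt m).
$$

Finally, let $T=\{j:\theta_j<\alpha\}$. For large $m$,
$$
|T|\le\frac{\alpha m}\pi+\frac12\le\frac{41\,m\ln\ln m}{\ln m}.
$$
For $j\notin T$ we have $|G(\theta_j)|\le2\gamma$. Hence $\|(C\boldsymbol g)_{T^c}\|_2\le\sqrt2\,\gamma\le1/\ln m$ for large $m$. $\square$
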